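# Control functionals for analytic targets: failure of squared-exponential interpolation and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control functionals reduce Monte Carlo error by interpolating the integrand with a Stein kernel. Their original justification rests on a hypothesis of prediction consistency, which was expected to hold for smooth problems. We disprove it for the default method: exact interpolation, without a nugget, using a squared-exponential covariance with length-scale in a fixed compact subset of $(0,\infty)$. Consider Bayesian logistic regression in any dimension $d$, with a Gaussian prior and at least $d$ generic covariate vectors. Given $n$ independent posterior samples, the error of the unbiased estimator of any posterior moment diverges in probability, faster than exponentially in $n^{1/d}$. When $d=1$, the recommended simplified estimator of the second moment converges almost surely to a *negative* number that depends on neither the prior nor the responses. Both failures are caused by complex poles of the posterior density. We then show that a weighted rational quadratic covariance with sufficiently short length-scale gives mean square error $O(n^{-c\log n})$ for strongly log-concave problems that are analytic in a tube, including logistic regression. For bounded integrands analytic in a tube, no post-processing of independent samples can improve this rate, apart from the value of $c$.

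Keywords: control variates, Stein's method, Gaussian processes, Runge phenomenon, minimax rate

## 1 Introduction

### 1.1 Objective

Oates, Girolami and Chopin (2014), henceforth OGC, estimate $\mu=\int fp$ by post-processing samples from a density $p$ on $\mathbb R^d$, using the values of $f$ and of $\nabla\log p$ at the samples. Their unbiased estimator beats the root-$n$ rate provided that an underlying Gaussian process (GP) regression is prediction consistent, or "presistent". This is their assumption (A6). They left open when it holds and at what rate, noting that the answer should involve the tails of $p$. They expected it to hold for smooth problems under their default covariance, the squared exponential. They also recommended a simplified estimator, described as biased but consistent.

We address both questions for analytic targets.

1. For a class of targets that includes logistic and probit posteriors and Gaussian mixtures, presistency of the default method imposes a rigid condition on $f$ in the complex domain (Theorem 1).
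2. For logistic regression with generic covariates, the unbiased estimator of every posterior moment diverges (Theorem 4). In one dimension, the simplified estimator converges, for a class of integrands containing all even polynomials, to the value of $f$ at an imaginary pole of $p$ (Theorem 5).
3. For strongly log-concave problems that are analytic in a tube, a change of covariance restores presistency. The resulting rate $n^{-c\log n}$ is faster than any power of $n$, and is minimax up to the value of $c$ (Theorems 2 and 3).

All results concern exact interpolation. Regularised estimators are not covered.

### 1.2 Comparison with earlier work

The published version of OGC (Oates *et al.*, 2017) and Lam and Zhang (2023) prove polynomial rates for regularised estimators. For interpolation, polynomial rates on compact domains are due to Oates *et al.* (2019) and Barp *et al.* (2022). South *et al.* (2022) prove consistency of a related estimator when the integrand lies in the space generated by the Stein kernel. Bandoni *et al.* (2026) obtain polynomial rates for kernel quadrature on $\mathbb R^d$ with Sobolev kernels and a redesigned sampling density. These results do not determine whether the default method estimates an ordinary posterior moment correctly, and their rates are not super-polynomial.

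Difficulties with the squared-exponential kernel are well documented in other settings (Vazquez and Bect, 2010; Karvonen and Oates, 2026). The closest results concern the Runge phenomenon for univariate Gaussian interpolation (Platte and Driscoll, 2005; see also Yarotsky, 2013), where divergence is caused by singularities of the interpolated function. Here that function may be linear and the dimension is arbitrary. The obstruction comes from the Stein operator.

Three existing ideas inform the proofs. (i) Integration-by-parts identities have spurious solutions given by complex contours, as is known in the study of Schwinger–Dyson equations (Salcedo and Seiler, 2019). We show that a statistical estimator selects one. (ii) Very accurate approximation from unsuitable nodes is necessarily unstable (Platte *et al.*, 2011). (iii) Analytic continuation along a strip loses digits at an exponential rate (Trefethen, 2020).

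### 1.3 Outline of the paper

Section 2 defines the estimators and states the general results. Section 3 treats two tractable examples and then logistic regression. Section 4 discusses limitations. Proofs are collected in Appendix A.

## 2 Methods

### 2.1 Set-up and notation

We write $p$ for the target density and keep $\pi$ for the usual constant. The score is $u=\nabla\log p$, and the Stein operator acts on vector fields by
$$S\phi=\nabla\cdot\phi+\phi\cdot u=p^{-1}\nabla\cdot(p\phi).$$
Let $k_0$ be a covariance function with reproducing kernel Hilbert space $H$, and write $\|\phi\|$ for the norm in $H^d$. Under each set of assumptions below, integration by parts gives $\int(S\phi)p=0$ for $\phi\in H^d$.

Unless stated otherwise, the nodes $x_1,x_2,\dots$ are independent samples from $p$. The GP fit to the first $m$ nodes, with a flat prior on the intercept, is $s_m=\beta_m+S\phi_m$, where
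$$(\beta_m,\phi_m)=\arg\min_{\beta\in\mathbb R,\ \phi\in H^d}\{\|\phi\|:\ \beta+S\phi(x_i)=f(x_i),\ i\le m\}.\tag{1}$$
Let $K$ be the Gram matrix of the functionals $\phi\mapsto S\phi(x_i)$. It is invertible at distinct nodes for the kernels used here. Writing $\mathbf f$ for the vector of values $f(x_i)$, the simplified and unbiased estimators (OGC, Eqns. 22 and 18) are
$$\beta_m=\frac{\mathbf 1^TK^{-1}\mathbf f}{\mathbf 1^TK^{-1}\mathbf 1},\qquad \hat\mu_{m,n}=\frac1{n-m}\sum_{i=m+1}^n\{f(x_i)-S\phi_m(x_i)\}.\tag{2}$$
Put $\sigma_m^2=\int(f-S\phi_m-\mu)^2p$. The variance of $\hat\mu_{m,n}$ is $\mathbb E\sigma_m^2/(n-m)$, and *presistency* means $\mathbb E\sigma_m^2\to0$. Whenever the sample is split, we assume that $m/n$ tends to a limit in $(0,1)$.

Positive constants $c,C$ may change from line to line. They may depend on the problem, including $d$, but not on the sample size.

### 2.2 A necessary condition for presistency

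We study the default method under three assumptions.

(B1) $p$ is positive and bounded, $\int e^{c|x|^2}p<\infty$ for some $c>0$, and $f$ and $|u|$ belong to $L^2(p)$.

(B2) $u=U/D$, where $U:\mathbb C^d\to\mathbb C^d$ and $D:\mathbb C^d\to\mathbb C$ are entire, $D>0$ on $\mathbb R^d$, and $|U(z)|+|D(z)|\le Ce^{C|z|^2}$.

(B3) $k_0(x,x')=\exp\{-|x-x'|^2/(2\ell^2)\}$. The length-scale lies in a fixed interval $[\ell_-,\ell_+]\subset(0,\infty)$ and may depend measurably on the data used in (1).

The conditions on $p$ hold for finite Gaussian mixtures, and for logistic and probit posteriors with Gaussian priors. Assumption (B3) allows cross-validation over a fixed range.

If $\phi$ is entire, then so is $DS\phi=D\,\nabla\cdot\phi+\phi\cdot U$. Call $f$ *resolvable* if some sequence of functions $D(\beta+S\phi)$, with $\beta\in\mathbb R$ and $\phi$ entire, converges locally uniformly on $\mathbb C^d$ to a function that equals $Df$ almost everywhere on $\mathbb R^d$.

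**Theorem 1.** *Assume (B1)–(B3). If $f$ is not resolvable, then*
$$\limsup_{m\to\infty}\ m^{-1/d}\log\sigma_m^2=\infty\quad\text{almost surely.}$$
*The same holds with $\mathbb E\sigma_m^2$ in place of $\sigma_m^2$. In particular, presistency fails.*

Resolvability requires $Df$ to extend to an entire function. It also requires more. Since $(S\phi)p$ is a divergence, its integral vanishes over closed complex contours that avoid the singularities of $p$. A resolvable $f$ must therefore have the same "expectation" over every such contour on which the integral of $p$ is non-zero.

### 2.3 A covariance function that attains the optimal rate

The remedy is to use a space whose elements need not be entire. Let $T_\rho=\{z\in\mathbb C^d:|\operatorname{Im}z|<\rho\}$.

(C1) $V=-\log p$ extends holomorphically to $T_\rho$. On $T_\rho$, the Hessian $\nabla^2V$ is bounded and $\operatorname{Re}\nabla^2V\succeq\alpha I$ for some $\alpha>0$.

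(C2) $f$ extends holomorphically to $T_\rho$, with at most polynomial growth.

By Cauchy's estimate, any strongly log-concave density for which $\nabla^2V$ has a bounded holomorphic extension to some tube satisfies (C1) on a thinner tube. Define
$$k_0(x,x')=W(x)W(x')\Big(1+\frac{|x-x'|^2}{\ell^2}\Big)^{-(d+1)/2},\qquad W(x)=\prod_{j=1}^d\cosh(x^{(j)}/\rho),\tag{3}$$
where $x^{(j)}$ is the $j$th coordinate.

**Theorem 2.** *Assume (C1) and (C2), and use the covariance (3) with fixed $0<\ell<2\rho$. Then*
$$\mathbb E\sigma_m^2+\mathbb E(\beta_m-\mu)^2\le C\exp\{-c(\log m)^2\}.$$
*Thus $\hat\mu_{m,n}$ and $\beta_n$ both have mean square error $O(n^{-c\log n})$.*

The exponent records the tails of $p$. Analytic continuation makes the fit accurate out to a radius of order $\log m$, well beyond the largest sample. The mass outside that radius is $\exp\{-\Theta(\log^2m)\}$. This loss is unavoidable.

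**Theorem 3.** *Fix $p$ satisfying (C1). Let $\mathcal F$ be the set of real integrands that extend holomorphically to $T_\rho$ with $|f|\le1$. For large $n$, every estimator $\tilde\mu$ based on $(x_i,f(x_i))_{i\le n}$ and on complete knowledge of $p$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\Big(\tilde\mu-\int fp\Big)^2\ge\exp\{-C(\log n)^2\}.$$

## 3 Applications

### 3.1 Analytically tractable case studies

For a Gaussian target we may take $D=1$. Theorem 1 then rules out presistency for every $f\in L^2(p)$ that is not almost everywhere equal to an entire function. This covers the discontinuous example in Table 1 of OGC, but also $\tanh x$ and $1/(1+x^2)$. Well-specified integrands behave very differently.

**Proposition 1.** *Let $p$ be Gaussian and let $k_0$ be squared-exponential with fixed $\ell$. If $f=\mu+S\phi$ for some $\phi\in H^d$, then $\mathbb E\sigma_m^2+\mathbb E(\beta_m-\mu)^2\le C\exp(-cm^{1/d})$.*

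The main case study of OGC is of this kind. For $p=N(0,1)$, the function
$$\phi(x)=-e^{-\pi^2/2}\int_0^\pi e^{\xi^2/2}\cos(\xi x)\,d\xi$$
is band-limited and square integrable, so it belongs to $H$. It satisfies $\phi'-x\phi=\sin(\pi x)$. Convergence in that example is therefore exponential.

A small departure from Gaussianity creates obstructions even for polynomials. Take the mixture $p\propto e^{-x^2/2}\cosh(ax)$ with any $a>0$, and $D(z)=\cosh(az)$. Between consecutive zeros on the imaginary axis, $p$ has constant sign and $(p\phi)'$ integrates to zero. If $f(x)=x^2$ were resolvable, its $p$-weighted averages over all these segments would coincide. They do not, since $f(iy)=-y^2$. Hence presistency fails for the second moment.

### 3.2 Logistic regression: the unbiased estimator

Take a non-degenerate Gaussian prior, non-zero covariates $a_1,\dots,a_N\in\mathbb R^d$ and arbitrary responses $y_j\in\{0,1\}$. Since $e^{yv}/(1+e^v)=e^{(y-1/2)v}/\{2\cosh(v/2)\}$, the posterior is
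$$p=\gamma/D,\qquad D(z)=\prod_{j=1}^N\cosh(a_j\cdot z/2),\tag{4}$$
where $\gamma$ is a multiple of a Gaussian density. For polynomial $f$, both (B1) and (B2) hold, as do the regularity conditions (A1)–(A5) of OGC.

Call $w\in\mathbb C^d$ a *simple crossing* if exactly $d$ factors of $D$ vanish at $w$ and their covariates are linearly independent.

**Theorem 4.** *Let $p$ be given by (4) and assume (B3). Let $f$ be a real polynomial that is not constant on the set of simple crossings. Then, for every $M>0$,*
$$\mathbb P\big(\sigma_m^2\le e^{Mm^{1/d}}\big)=O(m^{-2}),\qquad \mathbb P\big(|\hat\mu_{m,n}-\mu|\le e^{Mm^{1/d}}\big)=O(n^{-1/2}).$$

If $N\ge d$, then for Lebesgue-almost every choice of covariates the theorem applies to *every* non-constant polynomial, including each coordinate. Indeed, $a_1,\dots,a_d$ are then independent, and every point of the countable set
$$Z=\{z:\ a_j\cdot z\in i\pi(2\mathbb Z+1),\ j\le d\}$$
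is a simple crossing. A polynomial that is constant on $Z$ is constant. The conclusion persists for $d\ge2$ when the model has an intercept, because only points of $Z$ on one line are lost.

Write
$$\tau=\pi/\max_j|a_j|$$
for the distance from $\mathbb R^d$ to the nearest pole. When $|\operatorname{Im}v|\le\pi/4$, the function $\cosh^{-2}v$ has non-negative real part and modulus at most 2. Hence (C1) holds with $\rho=\tau/2$. On the same samples, the covariance (3) with any fixed $\ell<\tau$ therefore estimates every posterior moment with mean square error $O(n^{-c\log n})$.

### 3.3 Logistic regression: the simplified estimator

In one dimension we can identify the limit of the simplified estimator. The result is deterministic, so the nodes need not be independent.

**Theorem 5.** *Let $d=1$, let $p$ be given by (4), and suppose that $\max_j|a_j|$ is attained by only one index. Assume (B3). Let $x_1,x_2,\dots$ be distinct real numbers such that*

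*(i) $\max_{i\le n}|x_i|=O(\log n)$, and*

*(ii) some bounded interval contains at least a fixed positive fraction of $x_1,\dots,x_n$ for all large $n$.*

*Let $f$ be entire and real on $\mathbb R$, with $|f(z)|\le Ce^{C|z|}$, and suppose that $f(i\tau)$ is real. Then, for large $n$,*
$$|\beta_n-f(i\tau)|\le e^{-cn},\qquad (\mathbf 1^TK^{-1}\mathbf 1)^{-1/2}\le n^{-(1/2-o(1))n}.$$

Independent posterior samples satisfy the conditions almost surely. Thus, for the second moment,
$$\beta_n\longrightarrow-\frac{\pi^2}{\max_ja_j^2}\qquad\text{almost surely}.$$
For the bounded integrand $\cos x$, the limit is $\cosh\tau>1$.

The quantity $(\mathbf 1^TK^{-1}\mathbf 1)^{-1/2}$ is the posterior standard deviation that OGC use for uncertainty quantification. Their credible intervals therefore shrink faster than exponentially while their centres approach an impossible value.

There is a simple explanation. The weights in $\beta_n$ sum to one and annihilate $SH$ as nearly as possible. Integration against $p$ along the real line has both properties exactly, and so does normalised integration around a pole. The second functional can be approximated far more accurately from the nodes, because it involves no tails.

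## 4 Discussion

Smoothness of $f$ and $p$ does not justify squared-exponential control functionals. The behaviour of the exact interpolant is governed by the target in the complex domain, and Gaussian test problems can conceal this. A nugget is often added to $K$ for numerical reasons. Our results show that the estimator without it need not be a valid one to approximate.

Several limitations remain. (i) The negative results do not cover a nugget, or length-scales that tend to zero or infinity. (ii) We have not determined the behaviour of the default simplified estimator when $d\ge2$, or when $f(i\tau)$ is not real. (iii) Theorem 2 assumes exact arithmetic, and its constants depend on $d$. How much of this rate survives at finite precision is open.

## A Proofs

### A.1 Preliminaries

Write $t=m^{1/d}$ and $B_r=[-r,r]^d$. Let $|G|_r$ be the supremum of $|G|$ on the closed polydisc of radius $r$ about the origin. We use four standard facts, in which $P$ is a real polynomial of total degree at most $j$.

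(T1) For a cube $B$ and a subset $A$ of positive volume, $\sup_B|P|\le(4d\operatorname{vol}B/\operatorname{vol}A)^j\sup_A|P|$ (Brudnyi and Ganzburg, 1973).

(T2) $|P|_r\le3^{dj}\sup_{B_r}|P|$, by Bernstein's ellipse inequality in each coordinate. Also $|P|_R\le(R/r)^j|P|_r$ for $R\ge r$.

(T3) If $P$ is the Taylor polynomial of degree less than $j$ of a holomorphic function $G$, and $r\le R/2$, then $|G-P|_r\le2(r/R)^j|G|_R$.

(T4) Put $E(z)=\exp\{-z\cdot z/(2\ell^2)\}$. The squared-exponential space consists of the functions $EF$, where $F=\sum_\nu c_\nu z^\nu$ has real coefficients and
$$\|EF\|^2=\|F\|_*^2:=\sum_\nu c_\nu^2\,\nu!\,\ell^{2|\nu|}<\infty$$
(Steinwart *et al.*, 2006). In particular, $|F(z)|\le\|F\|_*e^{|z|^2/(2\ell^2)}$.

**Lemma 1.** *Let $p$ be continuous and positive, let $\eta>0$, and put $C_d=16d\,3^d$. There is $c>0$ such that, for large $m$ and $j=\lfloor ct\rfloor$, the following holds with probability at least $1-2e^{-cm}$. The cube $B_\eta$ contains a node, and for all $\eta\le r\le R/2$,*
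$$|G|_r\le4(C_dr/R)^j|G|_R\tag{5}$$
*whenever $G$ is holomorphic near the polydisc of radius $R$, real at real points, and zero at the nodes in $B_\eta$.*

*Proof.* Let $P$ have degree at most $j$ and $\sup_{B_\eta}|P|=1$. By (T1), $|P|\le(16d)^{-j}$ on at most a quarter of $B_\eta$. So one of the two sets $\{x\in B_\eta:\pm P(x)>(16d)^{-j}\}$ has probability at least some fixed $p_0>0$.

These sets lie in a class of Vapnik–Chervonenkis dimension at most $v=(j+1)^d$. By the $\epsilon$-net theorem (Blumer *et al.*, 1989), the sample meets every member of probability at least $p_0$, except with probability at most $2(2em/v)^v2^{-p_0m/2}$. For small $c$ this is at most $2e^{-cm}$. On the resulting event, every $P$ of degree at most $j$ satisfies
$$\sup_{B_\eta}|P|\le(16d)^j\max_{x_i\in B_\eta}|P(x_i)|.$$

Apply this to the Taylor polynomial $P$ of $G$ of degree less than $j$. By (T3), $|P|\le2(\eta/R)^j|G|_R$ at these nodes. By (T2), $|P|_r\le2(C_dr/R)^j|G|_R$. Adding the Taylor remainder gives (5). □

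**Lemma 2.** *Assume (B1)–(B3). There are a constant $A$ and events $\mathcal E_m$, with $\mathbb P(\mathcal E_m^c)=O(m^{-2})$, on which the conclusion of Lemma 1 holds with $\eta=1$ and*
$$|(Ds_m)(z)|\le m^{At}e^{A|z|^2},\qquad z\in\mathbb C^d.\tag{6}$$

*Proof.* Except with probability $O(m^{-2})$, all nodes lie in $B_L$ with $L=C\sqrt{\log m}$, and all $|f(x_i)|\le m^2$.

The polynomials of degree at most $J=\lceil dt\rceil$ form a space of dimension greater than $m$. For each $i$, choose such a polynomial $P_i$ that vanishes at the other nodes and has $\sup_{B_1}|P_i|=1$. Make the choice measurably, using only the other nodes. By (T1),
$$\operatorname{vol}\{x\in B_L:|P_i(x)|\le m^{-4J}\}\le4d(2L)^dm^{-4}.$$
Since $p$ is bounded and $x_i$ is independent of $P_i$, we have $|P_i(x_i)|>m^{-4J}$ for all $i$, except with probability $O(m^{-2})$.

Let $\phi$ be the vector field whose only non-zero component is the first, equal to
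$$\sum_{i=1}^m f(x_i)\,\big(x^{(1)}-x_i^{(1)}\big)\,\frac{P_i(x)^2E(x)}{P_i(x_i)^2E(x_i)}.$$
At every node, $\phi=0$ and $\nabla\cdot\phi=f$. Thus $(0,\phi)$ is feasible in (1). The polynomial $\phi/E$ has degree at most $2J+1$. Its coefficients are at most $m^{Ct}$, by (T2) and Cauchy's estimate. Hence (T4) gives $\|\phi_m\|\le\|\phi\|\le m^{Ct}$, uniformly in $\ell$.

Intersect with the event of Lemma 1. The constraint at a node in $B_1$ gives $|\beta_m|\le m^{Ct}$. Now (6) follows from (B2), (T4) and Cauchy's estimate for $\nabla\cdot\phi_m$. □

The next lemma turns a very weak bound on the real domain into a strong bound on the complex domain.

**Lemma 3.** *Assume (B1)–(B3), and fix $A,M,r\ge1$. There is $R\ge1$ such that the following holds on $\mathcal E_m$ for all large $m$. Let $G$ be entire, real on $\mathbb R^d$ and zero at $x_1,\dots,x_m$, with $|G(z)|\le m^{At}e^{A|z|^2}$. Suppose that, for some $a\in\mathbb R$,*
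$$|G/D-a|\le e^{Mt}\quad\text{on at least half the volume of }B_R.\tag{7}$$
*Then $|G|_r\le e^{-t}$.*

*Proof.* Fix $R$ for now, and write $C_R$ for constants that may depend on it. From (7), $|a|\le e^{Mt}+C_Rm^{At}$. Put $\tilde G=G-aD$ and $A'=Ad+1$. For large $m$ we have $|\tilde G|_{\sqrt t}\le t^{A't}$ and $R\le t^{1/4}$.

Let $P$ be the Taylor polynomial of $\tilde G$ of degree less than $\lceil4A't\rceil$. By (T3), $|\tilde G-P|_R\le2$. Thus $|P|\le C_Re^{Mt}$ on half of $B_R$. By (T1) and (T2),
$$|\tilde G|_R\le C_Re^{(M+C_1)t},$$
where $C_1$ depends on $A$ and $d$ but *not on $R$*.

At a node in $B_1$ we have $\tilde G=-aD$, so $|a|\le C|\tilde G|_R$. Therefore $|G|_R\le e^{(M+C_1+1)t}$ for large $m$.

In (5) we have $j\ge ct/2$. Choose $R\ge 2r$ so large that $(C_dr/R)^{c/2}\le e^{-(M+C_1+3)}$. Then $|G|_r\le4e^{-2t}\le e^{-t}$ for large $m$. □

### A.2 Divergence

*Proof of Theorem 1.* Almost surely, $\mathcal E_m$ holds for all large $m$, and the points $(x_i,D(x_i)f(x_i))$ are dense in the support of their common law. Fix such a realisation and suppose that $\sigma_m\le e^{Mt}$ for some $M$ and all large $m$. We show that $f$ is resolvable.

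The function $G_m=D(s_{m+1}-s_m)$ vanishes at the first $m$ nodes and satisfies the bound in (6) with a larger $A$. The standard deviation of $s_{m+1}-s_m$ under $p$ is at most $\sigma_m+\sigma_{m+1}$, which is eventually at most $e^{(M+1)t}$. By Chebyshev's inequality, this function lies within $e^{(M+2)t}$ of its mean outside a set of probability at most $e^{-2t}$.

Since $p$ is bounded below on every cube, Lemma 3 gives $|G_m|_r\le e^{-m^{1/d}}$ eventually, for each $r$. These bounds are summable. Hence $Ds_m$ converges locally uniformly to an entire function $F$.

The graph of $F$ over $\mathbb R^d$ is closed and contains every point $(x_i,D(x_i)f(x_i))$. It therefore contains the support of their law. Thus $F=Df$ almost everywhere, and $f$ is resolvable. This proves the first assertion.

If $\mathbb E\sigma_m^2\le e^{Mt}$ for all large $m$, then Markov's inequality and the Borel–Cantelli lemma give $\sigma_m^2\le e^{(M+1)t}$ eventually, almost surely. So the second assertion follows from the first. □

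*Proof of Theorem 4.* Let $w$ be a simple crossing. Use the $d$ vanishing factors to define coordinates $\zeta_j=a_j\cdot(z-w)$. Near $w$, the density $p$ is a non-vanishing holomorphic function divided by $\prod_j\zeta_j$.

Let $\Gamma_w$ be a small torus $\{|\zeta_j|=\epsilon\text{ for all }j\}$. For entire $h$, Cauchy's formula gives $\int_{\Gamma_w}hp\,dz=c_wh(w)$ with $c_w\ne0$. On the other hand, $(S\phi_m)p\,dz$ is an exact form near $\Gamma_w$, so its integral is zero. With $G=D(f-s_m)$, it follows that
$$|f(w)-\beta_m|\le C\sup_{\Gamma_w}|G|.$$
Apply this at two simple crossings where $f$ takes different values. We obtain $|G|_r\ge c$ for a fixed $r$, whatever the value of $\beta_m$.

On $\mathcal E_m$, the function $G$ meets the growth and vanishing conditions of Lemma 3, but violates its conclusion for large $m$. So (7), with $M+1$ in place of $M$, fails for every $a$. Consequently, for an independent $X\sim p$,
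$$\inf_{a\in\mathbb R}\mathbb P\big(|f(X)-S\phi_m(X)-a|>e^{(M+1)t}\ \big|\ x_1,\dots,x_m\big)\ge p_1,\tag{8}$$
where $p_1=\tfrac12\operatorname{vol}(B_R)\min_{B_R}p>0$. Thus $\sigma_m^2\ge p_1e^{2(M+1)t}$ on $\mathcal E_m$, which gives the first claim.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) says that if each of $l$ independent variables puts mass at most $1-p_1$ on every interval of length $L$, then their sum puts mass at most $C(lp_1)^{-1/2}$ on every such interval. By (8),
$$\mathbb P\big((n-m)|\hat\mu_{m,n}-\mu|\le e^{(M+1)t}\big)\le\mathbb P(\mathcal E_m^c)+C(n-m)^{-1/2}.$$
Since $n-m\le e^t$ eventually, the second claim follows. □

### A.3 The wrong limit

*Proof of Theorem 5.* For a function $g$ with vector of nodal values $\mathbf g$, put
$$\|g\|_n=(\mathbf g^TK^{-1}\mathbf g)^{1/2}=\min\{\|\phi\|:S\phi(x_i)=g(x_i),\ i\le n\}.$$
Take $g=f-f(i\tau)$. By the Cauchy–Schwarz inequality,
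$$|\beta_n-f(i\tau)|\le\|g\|_n/\|1\|_n.\tag{9}$$

The kernel is stationary, so we may translate the problem to make $\gamma$ a multiple of the $N(0,s_0^2)$ density. The zeros of $D$ then lie on a vertical line $\operatorname{Re}z=b$. The two nearest the real axis, $z_0=b+i\tau$ and $\bar z_0$, are simple, and $g$ vanishes at both. Fix $\tau_*>\tau$ such that every other zero has $|\operatorname{Im}z|>\tau_*$. Set
$$z_*=b+i\tau_*,\qquad \omega(z)=\prod_{i\le n}(z-x_i),\qquad \Lambda_n=(\ell^2n/e)^{n/2},$$
and let $r=1+|b|+\max_{i\le n}|x_i|=O(\log n)$. All estimates below are uniform in $\ell\in[\ell_-,\ell_+]$.

*Step 1: a lower bound for $\|1\|_n$.* Let $\phi=EF$ attain $\|1\|_n$. The function
$$G=D(1-S\phi)/E=D/E-DF'-(Du-zD/\ell^2)F$$
is entire and vanishes at the nodes. Both $D$ and $Du$ grow at most exponentially. On the circle $|z|=\ell\sqrt n$, (T4) and Cauchy's estimate therefore give
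$$|G|\le(1+\|1\|_n)e^{n/2+o(n)},\qquad |\omega|\ge(\ell\sqrt n-r)^n=(\ell\sqrt n)^ne^{-o(n)}.$$
By the maximum principle, $|G/\omega|\le(1+\|1\|_n)e^{o(n)}/\Lambda_n$ inside this circle.

Now integrate $p-(p\phi)'=GE\gamma/D^2$ around $|z-z_0|=1/n$. The integral is the non-zero constant $2\pi i\operatorname{Res}_{z_0}p$. On this small circle, $|D|\ge c/n$ and $|\omega|\le C|\omega(z_0)|$. Hence
$$c\le n|\omega(z_0)|(1+\|1\|_n)e^{o(n)}/\Lambda_n.$$
Since $|\omega(z_0)|\le(C\log n)^n$, we conclude that
$$\|1\|_n\ge e^{-o(n)}\Lambda_n/|\omega(z_0)|\ge n^{(1/2-o(1))n}.\tag{10}$$
This proves the second claim of the theorem.

*Step 2: a polynomial interpolant.* The function $q=g/(DE)$ has removable singularities at $z_0$ and $\bar z_0$. It is therefore holomorphic near the closure of the slit disc
$$\Omega=\{|\zeta-b|<2r+2\tau_*\}\setminus\{|\operatorname{Re}\zeta-b|\le1/n,\ |\operatorname{Im}\zeta|\ge\tau_*\},$$
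which contains all the nodes. Two bounds hold on $\partial\Omega$.

First, $|q|\le e^{o(n)}$. Indeed, $|g/E|\le e^{O(\log^2n)}$ there. Also $|1/D|\le Cn^N$: away from the tips of the slits this follows from $|\cosh(v+iy)|\ge|\sinh v|$, and at the tips $D$ is bounded away from zero.

Second, $|\omega|\ge c|\omega(z_*)|$. On the circular arcs this holds factor by factor. On the slits it holds because $|\omega(b+iy)|$ increases with $|y|$, and a shift by $1/n$ changes each factor by a relative amount $O(1/n)$.

Let $P$ be the real polynomial of degree less than $n$ that interpolates $q$ at the nodes. For $z$ outside $\overline\Omega$, Hermite's formula gives
$$P(z)=\frac{\omega(z)}{2\pi i}\oint_{\partial\Omega}\frac{q(\zeta)\,d\zeta}{\omega(\zeta)(z-\zeta)}.$$
Use this for $|z-b|\ge2r+2\tau_*+1$, and the maximum principle for the remaining $z$. For some $r'=O(\log n)$ with $r'\ge r$, we get
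$$|P(z)|\le e^{o(n)}(|z|+r')^n/|\omega(z_*)|,\qquad z\in\mathbb C.\tag{11}$$

*Step 3: centring.* The function $\gamma E$ is a multiple of the density of $\xi\sim N(0,s^2)$, where $s^{-2}=s_0^{-2}+\ell^{-2}$. Let $\tilde\omega$ be whichever of $\omega$ and $z\omega$ has even degree, and call that degree $n'$. Then
$$\mathbb E\tilde\omega(\xi)\ge\mathbb E(|\xi|-r)_+^{n'}-(2r)^{n'}.$$
The $L^n$ norm of $\xi$ is $s\sqrt{n/e}\,(1+o(1))$. By Minkowski's inequality, both $\mathbb E(|\xi|-r)_+^{n'}$ and $\mathbb E(|\xi|+r')^n$ equal $(s^2n/e)^{n/2}e^{o(n)}$. The term $(2r)^{n'}$ is negligible in comparison.

It follows that
$$Q=P-\frac{\mathbb EP(\xi)}{\mathbb E\tilde\omega(\xi)}\,\tilde\omega$$
interpolates $q$, has degree at most $n+1$, satisfies $\mathbb EQ(\xi)=0$, and obeys (11) with exponent $n+1$. The norm in (T4) has the integral form
$$\|Q\|_*^2=\frac1{\pi\ell^2}\int_{\mathbb C}|Q(z)|^2e^{-|z|^2/\ell^2}\,d\mathrm{Area}(z).$$
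The same use of Minkowski's inequality gives $\|Q\|_*\le e^{o(n)}\Lambda_n/|\omega(z_*)|$.

*Step 4: solving the Stein equation.* Since $\mathbb EQ(\xi)=0$, expansion in Hermite polynomials gives a real polynomial $Y$ of degree at most $n$ with $Y'-zY/s^2=Q$. From (T4),
$$\|zY\|_*^2=\ell^4\|Y'\|_*^2+\ell^2\|Y\|_*^2.$$
Therefore $\|Q\|_*\ge(s^{-2}-\ell^{-2})\|zY\|_*\ge\ell s_0^{-2}\|Y\|_*$.

Also $\|z^jY\|_*\le\ell^j(n+j)^{j/2}\|Y\|_*$. Summing the exponential series shows that $\|e^{az}Y\|_*\le e^{O(\sqrt n)}\|Y\|_*$ for fixed real $a$. As $D$ is a finite combination of such exponentials, $\|DY\|_*\le e^{o(n)}\|Q\|_*$.

Take $\phi=EDY\in H$. Then $(p\phi)'=(\gamma EY)'=\gamma EQ$, so $S\phi=DEQ$. This equals $g$ at the nodes, and hence
$$\|g\|_n\le e^{o(n)}\Lambda_n/|\omega(z_*)|.$$
Combining this with (9), (10) and condition (ii),
$$|\beta_n-f(i\tau)|\le e^{o(n)}\prod_{i\le n}\left\{\frac{(x_i-b)^2+\tau^2}{(x_i-b)^2+\tau_*^2}\right\}^{1/2}\le e^{-cn}.\qquad\square$$

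### A.4 The optimal rate

*Proof of Theorem 2. Step 1: an analytic solution of the Stein equation.* We use the Langevin representation and synchronous coupling (see Mackey and Gorham, 2016), started from a complex point. For a real Brownian motion $\mathcal B$ and $z\in T_\rho$, solve
$$X_v^z=z+\int_0^vu(X_w^z)\,dw+\sqrt2\,\mathcal B_v.$$
The imaginary part $y$ of the solution satisfies $y'=-\mathsf Hy$, where $\mathsf H$ is an average of matrices $\operatorname{Re}\nabla^2V$. Hence $|y|$ does not increase. As $u$ is Lipschitz on $T_\rho$, the solution exists for all time and is holomorphic in $z$.

The Hessian is symmetric, so its Hermitian part is its real part. Thus (C1) gives $|X_v^z-X_v^{z'}|\le e^{-\alpha v}|z-z'|$. Take $z'$ random with law $p$, so that $X^{z'}$ is stationary. By (C2) and Cauchy's estimate for $\nabla f$,
$$g(z)=\int_0^\infty\{\mathbb Ef(X_v^z)-\mu\}\,dv$$
converges locally uniformly on $T_\rho$. It is holomorphic, and it has polynomial growth on each thinner tube, as do its derivatives. The Markov property and Itô's formula give $\Delta g+u\cdot\nabla g=\mu-f$ on $\mathbb R^d$. So $\phi_*=-\nabla g$ satisfies $f=\mu+S\phi_*$.

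The stationary factor in (3) has Fourier transform proportional to $e^{-\ell|\xi|}$. Hence $H$ consists of the functions $W\psi$ with $\int|\hat\psi(\xi)|^2e^{\ell|\xi|}d\xi<\infty$.

Fix $\rho'\in(\ell/2,\rho)$. Each component $\psi$ of $\phi_*/W$ is holomorphic and decays exponentially on $\overline{T_{\rho'}}$. Shifting the contour gives $\int|\hat\psi|^2e^{2y\cdot\xi}d\xi<\infty$ whenever $|y|=\rho'$. Finitely many such $y$ suffice to ensure $\max_y2y\cdot\xi\ge\ell|\xi|$ for all $\xi$. Thus $\phi_*\in H^d$.

*Step 2: bounding the residual.* By (1), $\|\phi_m\|\le\|\phi_*\|$. The residual
$$h=f-s_m=\mu-\beta_m+S(\phi_*-\phi_m)$$
vanishes at the nodes and satisfies $\int h^2p=\sigma_m^2+(\beta_m-\mu)^2$.

The Fourier description of $H$ shows that, for some $\delta>0$, the function $S(\phi_*-\phi_m)$ is holomorphic near $\{\max_j|\operatorname{Im}z^{(j)}|\le\delta\}$ and bounded there by $Ce^{C|z|}$. Evaluating $h$ at the node nearest the origin bounds $\mu-\beta_m$. On that set, therefore,
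$$|h(z)|\le Ce^{C|z|}+Ce^{C\min_i|x_i|}.\tag{12}$$

Apply Lemma 1 with $r=\eta=\delta/(eC_d)$ and $R=\delta$. By (12) and the Cauchy–Schwarz inequality, the exceptional event contributes $O(e^{-cm})$ to $\mathbb E\int h^2p$. Off that event, $|h|_\eta\le Ce^{-ct}$, and the second term in (12) is bounded.

Next, on every polydisc of radius $\delta$ with real centre of norm at most $\log m$, we have $|h|\le m^C$. Hadamard's three-circles inequality gives a fixed $\theta\in(0,1)$ with the following property. If $|h|\le m^C\epsilon$ on the concentric polydisc of radius $\eta$, then $|h|\le m^C\epsilon^\theta$ on that of radius $2\eta$. Moving the centre from $0$ to $x$ in steps of length at most $\eta$ yields
$$|h(x)|\le m^C\exp\{-ct\,\theta^{1+|x|/\eta}\},\qquad |x|\le\log m.$$
For small $c_1>0$, this is at most $m^Ce^{-c\sqrt t}$ when $|x|\le c_1\log m$. For larger $|x|$, use (12) and the sub-Gaussian tails of $p$. Altogether,
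$$\int h^2p\le m^Ce^{-c\sqrt t}+C\int_{|x|>c_1\log m}e^{C|x|}p\le Ce^{-c(\log m)^2}.\qquad\square$$

*Proof of Proposition 1.* Again $\|\phi_m\|$ is bounded. On the event of Lemma 1 with $\eta=1$, the residual $h$ satisfies $|h(z)|\le Ce^{C|z|^2}$ on $\mathbb C^d$ and $|h(x)|\le C(1+|x|)$ on $\mathbb R^d$. Take $R=\epsilon\sqrt t$ and $r=R/(eC_d)$ in (5). For small fixed $\epsilon$, this gives $|h|_r\le Ce^{-ct}$. The complement of $B_r$ contributes $O(e^{-ct})$ to $\int h^2p$, by the Gaussian tail bound. The exceptional event is handled as in Theorem 2. □

*Proof of Theorem 3.* We may assume $|\tilde\mu|\le1$. The map $w(z)=\tanh\{\pi z^{(1)}/(4\rho)\}$ sends $T_\rho$ into the unit disc. Give $f$ the Gaussian prior
$$f=\frac1n\sum_{j\ge0}\frac{\xi_j\,w^j}{(j+1)^2},\qquad \xi_j\ \text{independent }N(0,1).$$
Its Cameron–Martin norm is given by $\|\sum_jb_jw^j\|_{\rm CM}^2=n^2\sum_j(j+1)^4b_j^2$. Given the data, the posterior variance of $\int fp$ is at least $(\int hp)^2/\|h\|_{\rm CM}^2$, for any non-zero $h$ in this space that vanishes at the nodes.

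As in classical lower bounds for quadrature (e.g. Sugihara, 1997), we use a Blaschke product. With $w_i=w(x_i)$, let
$$h=\prod_{i\le n}\Big(\frac{w-w_i}{1-w_iw}\Big)^2=\prod_{i\le n}\tanh^2\Big\{\frac{\pi(x^{(1)}-x_i^{(1)})}{4\rho}\Big\}.$$
For large $n$, all nodes satisfy $|x_i|\le\log n$ with probability at least $1/2$. On that event $1-|w_i|\ge n^{-C}$. So $h$ and its first two $w$-derivatives are at most $n^C$ on the unit circle, and Parseval's identity gives $\|h\|_{\rm CM}\le n^C$.

Moreover, $h\ge0$ on $\mathbb R^d$, and $h\ge1/2$ where $x^{(1)}\ge C\log n$. The bounded Hessian gives $p(x)\ge ce^{-C|x|^2}$, so $\int hp\ge e^{-C(\log n)^2}$. The Bayes risk is therefore at least $e^{-C(\log n)^2}$.

Finally, $\sup_{T_\rho}|f|\le\Xi/n$, where $\Xi=\sum_j|\xi_j|(j+1)^{-2}$ has finite exponential moments. Integrands outside $\mathcal F$ contribute at most $\mathbb E[(1+\Xi/n)^2\mathbf 1_{\Xi>n}]=O(e^{-cn})$ to the Bayes risk. Those inside contribute at most the supremum in the theorem. □

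## References

Bandoni, E., Robert, C. P. and Stoehr, J. (2026) Rate-optimal randomised kernel quadrature. arXiv:2605.18134.

Barp, A., Oates, C. J., Porcu, E. and Girolami, M. (2022) A Riemann–Stein kernel method. *Bernoulli*, **28**, 2181–2208.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, **36**, 929–965.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973) On an extremal problem for polynomials in n variables. *Math. USSR Izv.*, **7**, 345–356.

Karvonen, T. and Oates, C. J. (2026) Why not to use the Gaussian kernel. arXiv:2608.26974.

Lam, H. and Zhang, H. (2023) Doubly robust Stein-kernelized Monte Carlo estimator: simultaneous bias-variance reduction and supercanonical convergence. *J. Mach. Learn. Res.*, **24**. arXiv:2110.12131.

Mackey, L. and Gorham, J. (2016) Multivariate Stein factors for a class of strongly log-concave distributions. *Electron. Commun. Probab.*, **21**, no. 56.

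Oates, C. J., Cockayne, J., Briol, F.-X. and Girolami, M. (2019) Convergence rates for a class of estimators based on Stein's method. *Bernoulli*, **25**, 1141–1159.

Oates, C. J., Girolami, M. and Chopin, N. (2014) Control functionals for Monte Carlo integration. CRiSM Paper 14-22, University of Warwick.

Oates, C. J., Girolami, M. and Chopin, N. (2017) Control functionals for Monte Carlo integration. *J. R. Statist. Soc. B*, **79**, 695–718.

Platte, R. B. and Driscoll, T. A. (2005) Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, **43**, 750–766.

Platte, R. B., Trefethen, L. N. and Kuijlaars, A. B. J. (2011) Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.*, **53**, 308–318.

Rogozin, B. A. (1961) An estimate for concentration functions. *Theory Probab. Appl.*, **6**, 94–97.

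Salcedo, L. L. and Seiler, E. (2019) Schwinger–Dyson equations and line integrals. *J. Phys. A*, **52**, 035201.

South, L. F., Karvonen, T., Nemeth, C., Girolami, M. and Oates, C. J. (2022) Semi-exact control functionals from Sard's method. *Biometrika*, **109**, 351–367.

Steinwart, I., Hush, D. and Scovel, C. (2006) An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, **52**, 4635–4643.

Sugihara, M. (1997) Optimality of the double exponential formula: functional analysis approach. *Numer. Math.*, **75**, 379–395.

Trefethen, L. N. (2020) Quantifying the ill-conditioning of analytic continuation. *BIT*, **60**, 901–915.

Vazquez, E. and Bect, J. (2010) Pointwise consistency of the kriging predictor with known mean and covariance functions. In: *mODa 9*. arXiv:0912.1479.

Yarotsky, D. (2013) Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *J. Approx. Theory*, **166**, 163–175.
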